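# Decentralized Secure Aggregation with Topology-Oblivious Keys: The Key–Communication Tradeoff on a Broadcast Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized secure aggregation (DSA), $K$ users on a broadcast network can compute their common sum with one broadcast symbol and one key symbol each, whatever the number $T\le K-3$ of colluders. The keys are dealt offline and are tailored to that sum. We study the same network when each user wants its own weighted sum, and the weights are chosen only after the keys are dealt. We construct one key distribution that serves every weight matrix, and we bound the tradeoff between the communication rate $R_X$ and the individual key rate $R_Z$. Among all schemes, the least communication rate is $1+\Theta(T/K+1/R_Z)$ whenever $T+1\le K/2$ and $6\le R_Z\le\sqrt K/4$. For linear keys and arbitrary encoders, we obtain exact limits as $K\to\infty$ with $T/K\to\tau<1$. Bounded key rates suffice if and only if the permitted communication rate exceeds $1/(1-\tau)$, and below this threshold $R_Z=\Omega(K)$. For $\tau=0$ and every integer $r\ge1$, the least key rate at $R_X=1+1/r$ is exactly $(r+1)^2/r$.

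## I. Introduction

In decentralized federated learning, each user repeatedly replaces its model with a weighted combination of its peers' models. The weights often change during training. Gossip protocols draw new partners in every round, and personalized methods learn the weights from the data. Information-theoretic secure aggregation, however, relies on keys that a trusted dealer distributes beforehand.

Zhang et al. [1] introduced DSA on a fully connected broadcast network where everyone wants the same sum. They proved that $R_X=R_Z=1$ is optimal. Their scheme uses each key twice: it masks its owner's input, and it is also the *antidote* that cancels the other users' masks. They proposed arbitrary topologies as a direction for further work.

Later papers treat fixed regular graphs [2], the ring with pairwise keys [3], and the common sum with dropouts [4]. In the centralized model, Zhao and Sun [5] deal keys before the participating users are selected, but there is only one receiver and one sum.

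We ask what it costs to deal keys before the aggregation topology is known. We keep the network of [1] and let the topology be any weighted directed graph. The dealer then no longer knows which antidote a user will need. Sending each user a separately encrypted message takes up to $K-1$ symbols per sender. Keeping $R_X=1$ takes at least $\binom{K-1}{T+1}$ key symbols per user, by an argument from conference key predistribution [6] (see the Appendix). We show that both rates can remain constant, even when a constant fraction of the users collude.

The closest techniques come from coded caching [7], where storage is also filled before demands are known. The relevant variants are device-to-device delivery [8], linear function retrieval [9], secrecy [10], [11], and collusion [12]. Treating the masks as a library of files gives DSA schemes, and our construction starts there. Caching converses do not transfer, because DSA has no fixed library: each user may choose its mask after seeing the whole topology.

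### A. Summary of Contributions

- We give an explicit linear scheme for all weight matrices. As $K\to\infty$ with $T/K\to\tau<1$, it has $R_X\to\frac1{1-\tau}+\frac1r$ and $R_Z=O_\tau(r)$.
- We prove a converse for all schemes. It determines the optimal excess rate $R_X-1$ within a constant factor when $T+1\le K/2$ and $6\le R_Z\le\sqrt K/4$.
- We prove a sharper converse for linear keys and $K\to\infty$. It gives the exact threshold $1/(1-\tau)$ for every $\tau<1$. For $\tau=0$, it shows that the scheme is optimal for every $r$.

*Paper Organization.* Section II defines the problem and Section III states the results. Section IV gives the scheme, Section V proves the converses, and Section VI lists what remains open.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $Z_{\mathcal S}=(Z_i)_{i\in\mathcal S}$. Entropies are in $q$-ary units **divided by the input length $L$**, so each input has entropy 1.

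## II. Problem Statement

There are $K\ge4$ users, and $0\le T\le K-3$. The inputs $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_q^L$. A dealer draws a source key $Z_\Sigma$, independent of the inputs, and gives user $k$ a function $Z_k$ of it consisting of $L_Z$ symbols.

A matrix $A=(a_{ki})\in\mathbb F_q^{K\times K}$ is then announced. **The distribution of the keys does not depend on $A$.** User $k$ broadcasts to everyone a message $X_k$ of $L_X$ symbols, which is a function of $(W_k,Z_k,A)$. It must recover $F_k=\sum_i a_{ki}W_i$:

$$\text{[Recovery]}\qquad H(F_k\mid X_{[K]},W_k,Z_k)=0. \tag{1}$$

As in [1], the keys are used for one aggregation.

**Security model.** Users follow the protocol, but any user may pool its information with up to $T$ others. For every $\mathcal S\subseteq[K]$ with $1\le|\mathcal S|\le T+1$, we require

$$\text{[Security]}\qquad I(X_{[K]};W_{[K]}\mid F_{\mathcal S},W_{\mathcal S},Z_{\mathcal S})=0. \tag{2}$$

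Equivalently, the law of $(X_{[K]},Z_{\mathcal S})$ given the inputs depends only on $(W_{\mathcal S},F_{\mathcal S})$. A *scheme* must satisfy (1) and (2) for every $A$. Imposing them only for the all-ones matrix gives the problem of [1].

**Performance metrics.** The rates are $R_X=L_X/L$ and $R_Z=L_Z/L$. Let $R_X^*(M)$ be the infimum of $R_X$ over all $L$ and all schemes with $R_Z\le M$. We do not optimize the size of the source key.

The keys are *linear* if $Z_\Sigma$ is uniform on a vector space over some finite field and each $Z_k$ is a linear function of it. Zero-sum, pairwise, groupwise and MDS-coded keys are all linear. This condition does not restrict the encoders or decoders.

## III. Main Results

**Theorem 1 (Achievability).** *Let $u=K-T-1$. For every integer $r\in[u]$, there is a scheme with linear keys and rates*

$$R_X=\frac Ku+\frac{u-r+1}{ru},\qquad R_Z=1+R_X+\frac Ku+\frac{(r-1)K^2}{u(u-r+2)}. \tag{3}$$

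**Theorem 2 (Arbitrary schemes).** *Every scheme with $R_Z\le M$ satisfies*

$$K(R_X-1)\ \ge\ T+\frac{K-T-1}{2M}-M. \tag{4}$$

*If $T+1\le K/2$ and $6\le M\le\sqrt K/4$, then*

$$\frac TK+\frac3{16M}\ \le\ R_X^*(M)-1\ \le\ \frac{2T}K+\frac{12}M. \tag{5}$$

**Theorem 3 (Linear keys, many users).** *Consider a sequence of schemes with linear keys such that $K\to\infty$, $T/K\to\tau\in[0,1)$, and*

$$\limsup R_X\le\frac1{1-\tau}+\delta .$$

*(a) If $\delta<0$, then $R_Z=\Omega(K)$. If $\delta=0$, then $R_Z\to\infty$.*

*(b) If $0<\delta\le1$, then*

$$\liminf R_Z\ge\frac{(1+\delta)^2}{\delta}. \tag{6}$$

*Even with no constraint on $R_X$, we have $\liminf R_Z\ge4$.*

*(c) If $1/\delta$ is a positive integer, such a sequence exists with*

$$\lim R_Z\le\frac{(1+\delta)^2}{\delta\,(1-\tau)^2}.$$

*Proof.* Theorem 1 and Theorem 3(c) are proved in Section IV. The remaining statements are proved in Section V. ∎

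These results have three consequences.

*1) Exact tradeoff.* For linear keys, $K\to\infty$ and $T=o(K)$, the least key rate is

$$R_Z=\frac{R_X^2}{R_X-1}\qquad\text{at } R_X=2,\ \tfrac32,\ \tfrac43,\ \dots$$

It equals 4 for every $R_X\ge2$. Between consecutive points, time sharing exceeds (6) by the difference between a weighted arithmetic mean and the corresponding harmonic mean of $r$ and $r+1$. This difference is at most $(\sqrt{r+1}-\sqrt r)^2<0.18$.

*2) Cost of collusion.* The optimal rates in [1] do not depend on $T$. When the topology is unknown, collusion creates a threshold. For example, with $\tau=0.1$ and $r=10$, the rates in (3) tend to about $(1.21,\,14.4)$. At $R_X=1.1$, linear keys must grow at least linearly in $K$. At $R_X=1$, keys of any kind must grow exponentially.

*3) Hardest topologies.* The lower bounds in Theorems 2 and 3 use only perfect matchings, in which users exchange inputs in pairs. At the optimal points in 1), supporting all weight matrices therefore costs no more than supporting pairwise gossip.

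## IV. Achievable Scheme

Each user broadcasts its masked input together with a few symbols that help the others compute their antidotes.

### A. Motivating Example

**Example 1.** Let $K=4$, $T=0$ and $L=3$. For $x\in\mathbb F_q^4$, put $g(x)=(x_1-x_4,\,x_2-x_4,\,x_3-x_4)$. The dealer draws independent uniform vectors $P_i,Q_i\in\mathbb F_q^4$ for $i\in[4]$. User $k$ stores $g(P_k)$, $g(Q_k)$, and the $k$th coordinate of all eight vectors.

Given $A$, let $Y_j=Q_j+\sum_i a_{ji}P_i$. User $k$ broadcasts $W_k+g(P_k)$ and the $k$th coordinates of $Y_1,\dots,Y_4$. Every $Y_j$ is now public, so user $k$ can compute its antidote

$$g(Y_k)-g(Q_k)=\sum_i a_{ki}\,g(P_i).$$

Security rests on the fact that one coordinate of a uniform vector $x$ is independent of $g(x)$. The rates are $(7/3,14/3)$, which is (3) with $r=1$. ◊

The example uses packed secret sharing [13]. To reduce communication, we make each helper symbol useful to $r$ users, as in coded multicasting [7], [8]. Protecting every cached subfile by generic secret sharing, as in [12], would inflate the helper messages by a factor of about $(1-\tau)^{-r}$. We avoid this by applying exterior powers to a single MDS code. Exterior powers have also been used in distributed storage [14].

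### B. General Scheme

Assume $q\ge K$. Otherwise, group symbols into an extension field, which changes neither the demands nor the rates.

Let $V=\mathbb F_q^K$ have standard basis $e_1,\dots,e_K$, and let $U\subseteq V$ be a Reed–Solomon code of dimension $u$. Its minimum distance is $T+2$, so

$$U\cap\operatorname{span}\{e_k:k\in\mathcal S\}=0\qquad\text{whenever }|\mathcal S|\le T+1. \tag{7}$$

Write $\Lambda^m$ for the $m$th exterior power, with $\Lambda^{-1}=0$. Put $\Gamma_0=\mathbb F_q$ and $\Gamma_m=V\wedge\Lambda^{m-1}U$ for $m\ge1$. Extend a basis of $U$ to one of $V$. Then $\Gamma_m$ is spanned by the basis wedges with at most one factor outside $U$, so

$$\dim\Gamma_m=\binom um+(K-u)\binom u{m-1}.$$

Define

$$G_m=V\otimes\Gamma_m,\qquad G_{m,k}=e_k\otimes\Gamma_m+U\otimes(e_k\wedge\Lambda^{m-1}U),\qquad C=U\otimes\Lambda^{r-1}U .$$

Then $C\subseteq G_{r-1}$ and $\dim G_{m,k}\le\binom um+K\binom u{m-1}$.

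Let $\iota_j$ be contraction with the $j$th coordinate, so that $\iota_j(v\wedge c)=v_jc-v\wedge\iota_jc$. The map $\partial_j=\mathrm{id}\otimes\iota_j$ sends $G_r$ into $G_{r-1}$. For $v\in U$ and $c\in\Lambda^{r-1}U$, it satisfies

$$\partial_j(e_k\otimes\Gamma_r)\subseteq G_{r-1,k},\qquad \partial_j\big(v\otimes(e_k\wedge c)\big)\in\mathbf 1\{j=k\}\,v\otimes c+G_{r-1,k}. \tag{8}$$

**Keys.** Set $L=\dim C=u\binom u{r-1}$, and regard each input as a linear form on $C$. The dealer draws independent uniform linear forms $P_1,\dots,P_K$ on $G_{r-1}$ and $Q$ on $G_r$. User $k$ stores the restrictions

$$Z_k=\Big(P_k|_C,\ \ (P_i|_{G_{r-1,k}})_{i\in[K]},\ \ Q|_{G_{r,k}}\Big).$$

**Messages.** Write $(AP)_j=\sum_i a_{ji}P_i$, and define a linear form on $G_r$ by

$$Y=Q+\sum_{j=1}^K(AP)_j\circ\partial_j .$$

User $k$ broadcasts

$$X_k=\big(W_k+P_k|_C,\ \ Y|_{e_k\otimes\Gamma_r}\big).$$

It can compute this message by the first relation in (8).

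**Input sum recovery.** The spaces $e_k\otimes\Gamma_r$ span $G_r$, so the messages determine $Y$. By the second relation in (8),

$$Y\big(v\otimes(e_k\wedge c)\big)=(AP)_k(v\otimes c)+\text{terms computable from }Z_k .$$

User $k$ thus obtains $(AP)_k|_C$. Subtracting it from $\sum_i a_{ki}(W_i+P_i|_C)$ gives $F_k$.

**Performance.** Padding keys if necessary, we have

$$L_X=\binom ur+K\binom u{r-1},\qquad L_Z=L+K\left[\binom u{r-1}+K\binom u{r-2}\right]+L_X .$$

Dividing by $L$ gives (3). For fixed $r=1/\delta$ and $T/K\to\tau$, we get $R_X\to\frac1{1-\tau}+\delta$ and

$$R_Z\to\frac{r-1}{(1-\tau)^2}+\frac2{1-\tau}+1+\frac1r\ \le\ \frac{(1+\delta)^2}{\delta(1-\tau)^2}.$$

**Proof of security.** Fix $\mathcal S$ with $|\mathcal S|\le T+1$. By (7), there is a linear projection $\psi$ of $V$ onto $U$ with $\psi(e_k)=0$ for all $k\in\mathcal S$. The map $\theta=\psi\otimes\Lambda^{r-1}\psi:G_{r-1}\to C$ is the identity on $C$ and vanishes on $G_{r-1,k}$ for $k\in\mathcal S$.

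Take two input tuples $w$ and $w+\Delta$ with the same $(W_{\mathcal S},F_{\mathcal S})$. Thus $\Delta_k=(A\Delta)_k=0$ for $k\in\mathcal S$. When passing from $w$ to $w+\Delta$, translate the source key by

$$P_i\mapsto P_i-\Delta_i\circ\theta,\qquad Q\mapsto Q+\sum_j(A\Delta)_j\circ\theta\circ\partial_j .$$

This preserves every masked input and the form $Y$, hence every message.

It also preserves $Z_k$ for each $k\in\mathcal S$. The first component is unchanged because $\Delta_k=0$, and the second because $\theta$ vanishes on $G_{r-1,k}$. By (8), the change in $Q$ vanishes on $e_k\otimes\Gamma_r$. On $v\otimes(e_k\wedge c)$, it equals $(A\Delta)_k(v\otimes c)=0$.

Translation preserves the uniform law of the source key. Therefore $(X_{[K]},Z_{\mathcal S})$ has the same law under both input tuples, which is (2). This proves Theorem 1 and Theorem 3(c). ∎

## V. Converse: Lower Bounds on Communication and Key Rates

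Fix a scheme with $R_Z\le M$, and put $\varepsilon=R_X-1$. The argument rests on a conflict. Short keys leave a typical pair of users nearly independent, yet matched users must share a secret after the broadcast. The messages must create this dependence, and only their excess length $\varepsilon$ can do so.

### A. Reduction to Matchings

Let $n=2\lfloor K/2\rfloor$. For a perfect matching of $[n]$, let each user demand its partner's input. Call a union of matched pairs *closed*.

If $K$ is odd, user $K$ demands nothing, and we condition throughout on a fixed value of $(W_K,Z_K)$ of positive probability. For linear keys we choose the value zero, so the remaining keys stay linear. Write $W,X,Z$ for the tuples indexed by $[n]$.

Let $\sigma_1,\dots,\sigma_n$ be a uniformly random ordering of $[n]$. Match $\sigma_{2a-1}$ with $\sigma_{2a}$, and put $\mathcal S_s=\{\sigma_1,\dots,\sigma_s\}$. Information quantities are evaluated for a fixed ordering, and $\mathbb E$ averages them over orderings. The messages depend on the matching, but the keys do not.

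### B. Key Lemmas

The first lemma collects the consequences of recovery and security.

**Lemma 1.** *Fix a matching, a pair $p=\{i,j\}$ in it, and any function $B$ of $Z$.*

*(i) $W_i$ is a function of $(X_i,Z_i)$. Hence $W_p$ is a function of $(X,Z_i)$, and also of $(X,Z_j)$.*

*(ii) If $\mathcal S$ is closed and $|\mathcal S|\le T$, then $W_{[n]\setminus\mathcal S}$ is independent of $(X,Z_{\mathcal S})$.*

*(iii) Put $\eta_k(B)=H(X_k\mid B)-1$. Then $0\le\eta_k(B)\le\varepsilon$, and for every $\mathcal J\subseteq[n]$,*

$$I(X_{\mathcal J};Z\mid B,X_{[n]\setminus\mathcal J})\le\sum_{k\in\mathcal J}\eta_k(B).$$

*(iv) We have*

$$I(X;Z_p\mid B)\ge\eta_i(B)+\eta_j(B)+H(W_p\mid X,B)-I(Z_i;Z_j\mid B).$$

*Proof.* (i) Recovery at user $j$ makes $W_i$ a function of $(X_i,Z,W_{[n]\setminus\{i\}})$. Given $Z_i$, the variables $(Z,W_{[n]\setminus\{i\}})$ are independent of $(W_i,X_i)$. So $H(W_i\mid X_i,Z_i)=0$. The second claim follows from (1).

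(ii) For odd $K$, apply (2) to $\mathcal S\cup\{K\}$. For even $K$ and nonempty $\mathcal S$, apply it to $\mathcal S$. For even $K$ and empty $\mathcal S$, apply it separately to two users in different pairs $p,p'$. The law of $X$ given $W$ is then a function of $W_p$ alone and also of $W_{p'}$ alone, so it is constant.

(iii) Given $Z$, the messages are independent, and by (i) each has entropy 1. The claims follow from $H(X_k)\le R_X$ and subadditivity.

(iv) The chain rule gives

$$I(X;Z_p|B)=I(X;Z_i|B)+I(X;Z_j|B)+I(Z_i;Z_j|X,B)-I(Z_i;Z_j|B).$$

We have $I(X;Z_i|B)\ge I(X_i;Z_i|B)=\eta_i(B)$, and likewise for $j$. By (i),

$$I(Z_i;Z_j\mid X,B)\ge H(W_p\mid X,B). \tag{9}$$

Substituting proves the claim. ∎

The next lemma is the standard correlation-rounding argument; see, for example, Raghavendra and Tan [15]. For $0\le s\le n-2$, put

$$c(s)=\mathbb E\,I(Z_{\sigma_{s+1}};Z_{\sigma_{s+2}}\mid Z_{\mathcal S_s}).$$

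**Lemma 2.** $\sum_s c(s)\le M$.

*Proof.* Let $f(s)=\mathbb E H(Z_{\sigma_{s+1}}\mid Z_{\mathcal S_s})$. By symmetry, $c(s)=f(s)-f(s+1)$. The sum telescopes, and $f(0)\le M$. ∎

For linear keys, we identify a linear function of the source key with the space of linear forms it reveals. Entropy is then proportional to dimension. The property we use is

$$H(B\mid B')=H(B\mid B\cap B')\qquad\text{for subspaces }B,B'. \tag{10}$$

The following lemma gives the threshold. It shows that the users outside a closed set of about $T$ users must supply about $T$ units of help to the pairs inside it.

**Lemma 3.** *Suppose the keys are linear, and let $w=\lceil\sqrt{KM}\rceil$. There is an even $s\ge0$ with $T-2w\le s\le T$ such that*

$$\mathbb E\,I(X;Z\mid Z_{\mathcal S_s})\le(n-s)\varepsilon-s+w. \tag{11}$$

*Proof.* If $T<2w$, take $s=0$ and use Lemma 1(iii). Otherwise, there are $w$ positive even integers in $(T-2w,T]$. By Lemma 2, one of them has $c(s-2)\le M/w$.

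Fix an ordering, write $\mathcal S=\mathcal S_s$ and $\mathcal J=[n]\setminus\mathcal S$, and define

$$B_k=Z_k\cap Z_{\mathcal S\setminus\{k\}}\quad(k\in\mathcal S),\qquad B=\sum_{k\in\mathcal S}B_k .$$

For each $k\in\mathcal S$, we have $B_k\subseteq B\subseteq Z_{\mathcal S\setminus\{k\}}$. By (10), $H(Z_k|B)=H(Z_k|Z_{\mathcal S\setminus\{k\}})$. The keys in $\mathcal S$ are therefore independent given $B$.

They remain independent given $(B,X_{\mathcal S})$, since each message depends only on its sender's key and independent input. Consequently,

$$\begin{aligned}
I(X_{\mathcal J};Z_{\mathcal S}\mid B,X_{\mathcal S})&=\sum_{k\in\mathcal S}H(Z_k|B,X_{\mathcal S})-H(Z_{\mathcal S}|B,X)\\
&\ge\sum_{p=\{i,j\}\subseteq\mathcal S}I(Z_i;Z_j|B,X)\ \overset{(9)}{\ge}\ \sum_{p\subseteq\mathcal S}H(W_p|B,X),
\end{aligned}$$

where the sums in the second line run over matched pairs.

For such a pair, let $c_p=I(Z_i;Z_j|Z_{\mathcal S\setminus p})$. The variable $B_i$ is a function of $Z_i$, and also of $(Z_j,Z_{\mathcal S\setminus p})$. So $H(B_i|Z_{\mathcal S\setminus p})\le c_p$, and likewise for $B_j$. Lemma 1(ii), applied to $\mathcal S\setminus p$, now gives

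$$H(W_p|B,X)\ge H(W_p|Z_{\mathcal S\setminus p},B_i,B_j,X)\ge2-2c_p .$$

Finally, Lemma 1(iii), the chain rule and $I(X_{\mathcal S};Z|Z_{\mathcal S})=0$ give

$$\begin{aligned}
(n-s)\varepsilon&\ge I(X_{\mathcal J};Z|B,X_{\mathcal S})\\
&=I(X_{\mathcal J};Z_{\mathcal S}|B,X_{\mathcal S})+I(X;Z|Z_{\mathcal S})\\
&\ge s-2\sum_{p\subseteq\mathcal S}c_p+I(X;Z|Z_{\mathcal S}).
\end{aligned}$$

Average over orderings and use $\mathbb E\,2\sum_pc_p=s\,c(s-2)\le KM/w\le w$. ∎

The last lemma gives the exact constant. Its proof sorts each key into layers according to how heavily the messages use them, in the spirit of a Harder–Narasimhan filtration. The layers must be chosen without knowing the pairs, yet remain nearly optimal when more is revealed about the matching. A hierarchy of random partitions provides both properties.

**Lemma 4.** *Suppose the keys are linear. Let $x\in(0,1]$, let $N\ge2$ be an integer, and put $b=N^2$. Suppose $m=n-s$ is a positive multiple of $2b^b$. Define*

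$$y=\mathbb E\,I(X;Z\mid Z_{\mathcal S_s}),\qquad\varphi=\mathbb E\,I(X,W;Z\mid Z_{\mathcal S_s}).$$

*Then*

$$y\ \ge\ x\varphi-\frac{x^2}4\,mM-\frac{3mM}N-\frac m2\,c(s). \tag{12}$$

*Proof.* Since (12) is linear in the averaged quantities, it suffices to prove it with $\sigma_1,\dots,\sigma_s$ fixed. Let $\mathcal J=[n]\setminus\mathcal S_s$. In this proof, all information quantities are conditioned on $Z_{\mathcal S_s}$, all subspaces are taken modulo $Z_{\mathcal S_s}$, and all users and pairs lie in $\mathcal J$.

*Step 1: Choice of layers.* A *chain* assigns to each user $i$ subspaces

$$Z_i=B_i^0\supseteq B_i^1\supseteq\dots\supseteq B_i^N=0.$$

For a set $\mathcal I$ of users, write $B^h_{\mathcal I}=\sum_{i\in\mathcal I}B_i^h$. With $\lambda_h=xh/N$, define

$$D_h=\sum_pI(X;Z_p\mid B_p^h),\qquad\kappa_h=\sum_iH(B_i^h),\qquad\Psi=\sum_{h=1}^{N-1}(D_h+\lambda_h\kappa_h).$$

Since $D_h\le\sum_iH(Z_i|B_i^h)$, we have $D_h+\kappa_h\le mM$. Hence $0\le\Psi\le NmM$.

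For $0\le\ell\le b$, cut the random ordering of $\mathcal J$ into consecutive blocks of size $2b^\ell$. Let $\mathcal P_\ell$ be the resulting sequence of blocks, with the order inside each block forgotten. Let $\Phi_\ell$ be the minimum of $\mathbb E\Psi$ over chains chosen as functions of $\mathcal P_\ell$. There are finitely many choices, so the minimum is attained.

Since $\mathcal P_\ell$ determines $\mathcal P_{\ell+1}$, the sequence $\Phi_\ell$ is nondecreasing. For some $\ell<b$, therefore,

$$\Phi_{\ell+1}-\Phi_\ell\le NmM/b=mM/N. \tag{13}$$

Fix a choice of chains attaining $\Phi_{\ell+1}$. Call the blocks of $\mathcal P_\ell$ *fine* and those of $\mathcal P_{\ell+1}$ *coarse*.

*Step 2: A fine block is nearly independent given its past.* For a fine block $\beta$ and $1\le h<N$, put

$$E_\beta^h=B_{\mathcal J}^{h+1}+\sum_{i\text{ in earlier fine blocks}}B_i^h,\qquad e_\beta^h=\sum_{i\in\beta}H(B_i^h|E_\beta^h)-H(B_\beta^h|E_\beta^h).$$

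Condition on $\mathcal P_{\ell+1}$. This fixes the chain and leaves each coarse block uniformly ordered.

Consider one coarse block, and let $g=2b^\ell$. Let $f(v)$ be the expected entropy of layer $h$ of its $(v+1)$st user, given $B_{\mathcal J}^{h+1}$ and layer $h$ of all preceding users. By symmetry, $f$ is nonincreasing, and $f(0)\le M$. Set $f(gb)=0$.

The fine block that follows the first $ag$ users of this coarse block has

$$\mathbb E\,e_\beta^h=\sum_{v=ag}^{(a+1)g-1}\big(f(ag)-f(v)\big)\le g\big(f(ag)-f((a+1)g)\big).$$

These bounds sum to at most $gM$ in each of the $m/(gb)$ coarse blocks. Summing also over $h$,

$$\mathbb E\sum_{h,\beta}e_\beta^h\le NmM/b=mM/N. \tag{14}$$

*Step 3: Large layers force communication.* For $i\in\beta$ and $1\le h<N$, let $\widetilde B_i^h=B_i^h\cap E_\beta^h$. We have $B_i^{h+1}\subseteq\widetilde B_i^h\subseteq B_i^h$, so these spaces form a chain with the same endpoints. It depends only on $\mathcal P_\ell$. Mark its quantities with tildes. By (13),

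$$\mathbb E\widetilde\Psi\ge\mathbb E\Psi-mM/N. \tag{15}$$

By (10), $H(B_i^h|E_\beta^h)=H(B_i^h|\widetilde B_i^h)$. Subadditivity then gives

$$\begin{aligned}
I(X;B_\beta^h|E_\beta^h)&\ge\sum_{i\in\beta}H(B_i^h|\widetilde B_i^h)-e_\beta^h-\sum_{p\subseteq\beta}H(B_p^h|\widetilde B_p^h,X)\\
&\ge\sum_{p\subseteq\beta}I(X;B_p^h|\widetilde B_p^h)-e_\beta^h .
\end{aligned}$$

Sum over $\beta$. By the chain rule and the inclusions $\widetilde B_p^h\subseteq B_p^h\subseteq Z_p$,

$$I(X;B_{\mathcal J}^h\mid B_{\mathcal J}^{h+1})\ge\widetilde D_h-D_h-\sum_\beta e_\beta^h. \tag{16}$$

We also have

$$\kappa_h-\widetilde\kappa_h=\sum_\beta\sum_{i\in\beta}H(B_i^h|E_\beta^h)\ge H(B_{\mathcal J}^h)-H(B_{\mathcal J}^{h+1}). \tag{17}$$

The left sides of (16) sum to $I(X;B^1_{\mathcal J})\le I(X;Z)$. Applying (14), (15) and then (17), we obtain

$$y\ \ge\ \sum_{h=1}^{N-1}\lambda_h\,\mathbb E(\kappa_h-\widetilde\kappa_h)-\frac{2mM}N\ \ge\ \frac xN\sum_{h=1}^{N-1}\mathbb E H(B_{\mathcal J}^h)-\frac{2mM}N. \tag{18}$$

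*Step 4: The layers are large.* Apply Lemma 1(iv) to each pair with $B=B_p^h$. Since $B_i^h$ and $B_j^h$ are functions of $Z_i$ and $Z_j$ respectively, $I(Z_i;Z_j|B_p^h)\le I(Z_i;Z_j)$. The other terms can only decrease when $B_p^h$ is replaced by $B_{\mathcal J}^h$.

Sum over pairs and use Lemma 1(i) and (iii). The users in $\mathcal S_s$ contribute nothing, because their keys are given. We obtain

$$\begin{aligned}
D_h+\sum_{p=\{i,j\}}I(Z_i;Z_j)&\ge I(X;Z|B_{\mathcal J}^h)+H(W|X,B_{\mathcal J}^h)\\
&=I(X,W;Z|B_{\mathcal J}^h)\ \ge\ I(X,W;Z)-H(B_{\mathcal J}^h).
\end{aligned}$$

Therefore

$$\mathbb E H(B_{\mathcal J}^h)\ge\varphi-\mathbb ED_h-\tfrac m2c(s). \tag{19}$$

It remains to bound $\mathbb ED_h$. For $1\le h<N$, replacing layer $h$ by layer $h-1$ gives another admissible chain. Optimality implies

$$\mathbb E(D_h-D_{h-1})\le\lambda_h\,\mathbb E(\kappa_{h-1}-\kappa_h).$$

Now $D_0=0$, the $\kappa_h$ are nonincreasing with $\kappa_0\le mM$, and $(N-h)\lambda_h\le xN/4$. Hence

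$$\sum_{h=1}^{N-1}\mathbb ED_h\le\sum_{h=1}^{N-1}(N-h)\lambda_h\,\mathbb E(\kappa_{h-1}-\kappa_h)\le\frac{xN}4\,mM. \tag{20}$$

Substitute (19) and (20) into (18). Since $\varphi\le mM$, this gives (12). ∎

### C. Lower Bounds on Communication and Key Rates

**1) Proof of Theorem 2.** For even $s\le n-2$, let $p_s=\{\sigma_{s+1},\sigma_{s+2}\}$. The chain rule, Lemma 1(iii)–(iv) and Lemma 2 give

$$n\varepsilon\ge\mathbb E\,I(X;Z)\ge\sum_{s\text{ even}}\mathbb E\,H(W_{p_s}\mid X,Z_{\mathcal S_s})-M. \tag{21}$$

Let $s_0=2\lfloor T/2\rfloor$. By Lemma 1(ii), each term with $s\le s_0$ equals 2. In particular, $M\ge H(W_{p_0}|X)=2$.

For even $s\ge s_0$, each further key reveals at most $M$, so

$$H(W_{[n]\setminus\mathcal S_s}|X,Z_{\mathcal S_s})=H(W|X,Z_{\mathcal S_s})\ge n-s_0-(s-s_0)M .$$

Given the matching and $\mathcal S_s$, the pair $p_s$ is uniform among the $(n-s)/2$ remaining pairs. Its term in (21) is therefore at least $2\gamma(s)$, where

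$$\gamma(v)=\max\left\{0,\ 1-\frac{(v-s_0)M}{n-s_0}\right\}.$$

This function is convex, with $\gamma(s_0)=1$ and $\gamma(n)=0$. The trapezoid rule gives

$$\sum_{s\ge s_0,\ s\text{ even}}2\gamma(s)\ge1+\int_{s_0}^n\gamma(v)\,dv=1+\frac{n-s_0}{2M}.$$

Thus $n\varepsilon\ge s_0+1+(n-s_0)/(2M)-M$. Since $s_0+1\ge T$ and $n-s_0\ge K-T-1$, this proves (4).

Under the hypotheses of (5), inequality (4) gives

$$\varepsilon\ge\frac TK+\frac1{4M}-\frac1{16M},$$

which is the lower bound. For the upper bound, take $r=\lfloor(M-1)/5\rfloor$ in Theorem 1. Then $M/11\le r\le K/10$ and $u\ge K/2$. By (3),

$$R_Z\le6+5(r-1)\le M,\qquad R_X-1\le\frac{2(T+1)}K+\frac{11}M\le\frac{2T}K+\frac{12}M .$$

This proves (5). ∎

**2) Proof of Theorem 3(a) for $\delta<0$.** Suppose $R_Z=o(K)$ along a subsequence. In Lemma 3 we then have $w=o(K)$ and $s=\tau K+o(K)$, so

$$0\le\mathbb E\,I(X;Z\mid Z_{\mathcal S_s})\le(1-\tau)K\delta+o(K). \tag{22}$$

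This is impossible when $\delta<0$. Hence $\liminf R_Z/K>0$. ∎

**3) Proof of the remaining lower bounds in Theorem 3.** Suppose $R_Z\le M$ along a subsequence, with $M$ fixed. Take $s$ from Lemma 3, so that (22) holds. Fix $x\in(0,1]$ and $N\ge2$, and let $b=N^2$.

Consider the first $\lceil\sqrt K\rceil$ integers $s'\ge s$ for which $2b^b$ divides $n-s'$. For large $K$, they are all at most $n-2$. By Lemma 2, one of them has $c(s')\le M/\sqrt K$. It also has $s'-s=o(K)$, so $m=n-s'=(1-\tau)K+o(K)$.

Apply Lemma 4 at $s'$. Conditioning on more keys cannot increase $I(X;Z\mid\cdot)$, so (22) gives

$$y\le m\delta+o(K).$$

By Lemma 1(i)–(ii),

$$\varphi=y+\mathbb E\,H(W|X,Z_{\mathcal S_{s'}})\ge y+n-s-(s'-s)M=y+m-o(K).$$

Substituting the bound on $\varphi$ into (12) gives

$$(1-x)\,\frac ym\ \ge\ x-\frac{x^2M}4-\frac{3M}N-o(1).$$

Let $K\to\infty$ and then $N\to\infty$. We obtain

$$(1-x)\,\delta\ \ge\ x-\frac{x^2M}4\qquad\text{for every }x\in(0,1]. \tag{23}$$

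Three choices of $x$ finish the proof.

- If $\delta=0$, a sufficiently small $x$ contradicts (23). No subsequence has bounded key rate, so $R_Z\to\infty$.
- If $0<\delta\le1$, the choice $x=2\delta/(1+\delta)$ gives $M\ge(1+\delta)^2/\delta$.
- The choice $x=1$ gives $M\ge4$. It does not use the upper bound on $y$, so it needs no constraint on $R_X$. ∎

## VI. Conclusion and Future Directions

On a broadcast network, keys of constant rate can be dealt before the aggregation weights are known, even when a constant fraction $\tau<1$ of the users collude. For linear keys and many users, this is possible exactly when the communication rate exceeds $1/(1-\tau)$. For $\tau=0$, the least key rate at $R_X=1+1/r$ is then $(r+1)^2/r$.

Three questions remain open.

1. Does Theorem 3 hold for nonlinear keys? Its proof uses linearity through subspace intersections and (10), while Theorem 2 needs no such assumption.
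2. For $\tau>0$, the key-rate bounds in Theorem 3 differ by a factor of up to $(1-\tau)^{-2}$. What is the exact constant?
3. Our scheme lets every user hear every helper message. What is the tradeoff when users hear only their neighbors in the announced graph?

## Appendix: The Unit-Rate Baseline

The following proposition adapts two known arguments. The lower bound follows Blundo et al. [6], and the upper bound uses replicated keys as in [16].

**Proposition 1.** *Every scheme with $R_X=1$ has $R_Z\ge\binom{K-1}{T+1}$. Some scheme with $R_X=1$ has $R_Z=K\sum_{s=1}^{T+1}\binom{K-1}s$.*

*Proof.* For each $\mathcal S\subseteq[K]\setminus\{1\}$ of size $T+1$, consider the following demands. User 1 wants $\sum_{i\ne1}W_i$, the users in $\mathcal S$ want zero, and all others want $W_1$.

Every input occurs in another user's demand. As in Lemma 1(i), each $W_i$ is then a function of $(X_i,Z_i)$. Hence $H(X_{[K]}|Z_{[K]})=K\ge H(X_{[K]})$, so the messages are independent of the keys.

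Run all these instances with the same keys and independent inputs. Let $\mathbf X$ collect the messages, and let $W_1^{\mathcal S}$ be user 1's input in instance $\mathcal S$. The messages of the other instances are independent of the keys and of this instance. So (2) gives $H(W_1^{\mathcal S}|\mathbf X,Z_{\mathcal S})=1$.

For $\mathcal S'\ne\mathcal S$, some user in $\mathcal S\setminus\mathcal S'$ recovers $W_1^{\mathcal S'}$ from $\mathbf X$ and its own key. The variables $W_1^{\mathcal S}$ are therefore independent and uniform given $\mathbf X$. All of them are functions of $(\mathbf X,Z_1)$, which proves the lower bound.

For the upper bound, take $L=1$. For each nonempty $\mathcal S$ with $|\mathcal S|\le T+1$, give an independent uniform vector $N_{\mathcal S}\in\mathbb F_q^K$ to all users outside $\mathcal S$. Given $A$, let $\Pi_{\mathcal S}$ be a linear projection onto

$$\{\Delta\in\mathbb F_q^K:\ \Delta_k=(A\Delta)_k=0\text{ for all }k\in\mathcal S\}.$$

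Put $P=\sum_{\mathcal S}\Pi_{\mathcal S}N_{\mathcal S}$ and $X_k=W_k+P_k$. User $k$ can compute $P_k$ and $(AP)_k$, because the sets containing $k$ contribute zero to both. Any input change $\Delta$ that preserves $(W_{\mathcal S},F_{\mathcal S})$ is canceled by replacing $N_{\mathcal S}$ with $N_{\mathcal S}-\Delta$. This leaves $Z_{\mathcal S}$ unchanged, which proves (2). ∎
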